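# SINGULAR COVARIATES AND THE EXPANSION OF THE RESIDUAL-BASED EMPIRICAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with a quasi-uniform covariate, the empirical distribution function of undersmoothed local polynomial residuals has an expansion in which the covariate distribution does not appear. We ask for which covariate distributions on the unit cube this expansion is true. Under Hölder conditions on the regression function and the error density, it holds if the covariate, blurred by Gaussian noise of size $h$, has Fisher information $o(h^{-2})$. This covers all densities and some singular distributions. For the Gaussian kernel, and for covariates that do not concentrate locally near hyperplanes, the condition is also necessary. In particular, with this kernel and a self-similar covariate not confined to a hyperplane, the expansion holds if and only if the covariate has full dimension.

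## 1. Introduction and Main Results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=r(X)+\varepsilon .$$
The covariate $X$ has an arbitrary distribution $G$ on $[0,1]^m$. The error $\varepsilon$ is independent of $X$, with mean zero, finite variance $\sigma^2$, distribution function $F$ and density $f$.

A *kernel* is a continuous function $w$ on $\mathbb R^m$ with $w(0)>0$ and $0\le w(u)\le Ce^{-\|u\|}$. The standard normal density $\phi$ is an example. Let $\mathcal P$ be the space of polynomials of degree at most $d$. The local polynomial smoother with bandwidth $c_n$ is $\hat r(x)=\hat p(x)$, where $\hat p$ minimizes
$$\sum_{k=1}^n (Y_k-p(X_k))^2\,w\Big(\frac{X_k-x}{c_n}\Big),\qquad p\in\mathcal P .$$
Because $w(0)>0$, the values $\hat r(X_j)$ are unique even when the minimizer is not. Write $\hat{\mathbb F}$ and $\mathbb F$ for the empirical distribution functions of the residuals $Y_j-\hat r(X_j)$ and of the errors $\varepsilon_j$. The following assumption is in force throughout.

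**Assumption A.** The function $r$ has partial derivatives up to order $d$, those of order $d$ are Hölder with exponent $\gamma\in(0,1]$, and $s=d+\gamma>m$. The density $f$ is Hölder with exponent $\xi$, where $m/(2s-m)<\xi\le1$. The sequence $c_n(n\log n)^{1/(2s)}$ has a positive finite limit.

Müller, Schick and Wefelmeyer (2009) proved
$$\sup_{t\in\mathbb R}\Big|\hat{\mathbb F}(t)-\mathbb F(t)-f(t)\frac1n\sum_{k=1}^n\varepsilon_k\Big|=o_p(n^{-1/2})\tag{1.1}$$
for $s>3m/2$, smooth compactly supported product kernels, and errors with a moment of order above $4s/(2s-m)$. Their covariate is quasi-uniform, that is, its density lies between two positive constants on the cube. Akritas and Van Keilegom (2001), Neumeyer and Van Keilegom (2010) and Chown and Müller (2013) obtain related expansions, also for covariates with positive densities.

The distribution $G$ does not occur in (1.1). In the proof of Müller, Schick and Wefelmeyer it drops out only in the last step, by the continuity of shifts of its density. What property of $G$ does that step really need?

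We first reduce the question to one about the smoother. Write $\hat r(X_j)=\sum_kW_{jk}Y_k$. The rows of the matrix $(W_{jk})$ sum to one. Its column sums and their variance are
$$\Delta_{nk}=\sum_{j=1}^nW_{jk},\qquad V_n=\frac1n\sum_{k=1}^n(\Delta_{nk}-1)^2 .$$
Section 2 contains the proof of the following lemma.

**Lemma 1.** *Under Assumption A, for every $G$ and every kernel, $V_n$ is bounded by a constant and*
$$\sup_{t\in\mathbb R}\Big|\hat{\mathbb F}(t)-\mathbb F(t)-f(t)\frac1n\sum_{k=1}^n\Delta_{nk}\varepsilon_k\Big|=o_p(n^{-1/2}).\tag{1.2}$$
*Moreover, (1.1) holds if and only if $E[V_n]\to0$.*

Let $Z$ be a standard normal vector independent of $X$, and put
$$J(h)=E\big\|E(Z\mid X+hZ)\big\|^2,\qquad h>0 .$$
Then $J(h)/h^2$ is the trace of the Fisher information for location of $X+hZ$. The limit of $m-J(h)$ as $h\to0$, when it exists, is the MMSE dimension of Wu and Verdú (2011).

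We call $G$ *nondegenerate* if the smallest eigenvalue of $S_h(X)$ is bounded away from zero in probability as $h\to0$, where
$$S_h(x)=h^{-2}E\big[(X-x)(X-x)^\top\,\big|\,\|X-x\|\le h\big].$$
This excludes local concentration near hyperplanes. Our main result is proved in Section 3.

**Theorem 1.** *Let Assumption A hold.*

(a) *If $J(h)\to0$ as $h\to0$, then $G$ is nondegenerate and (1.1) holds for every kernel.*

(b) *If $G$ is nondegenerate and $J(h)\not\to0$, then (1.1) fails for the kernel $\phi$. For each compactly supported kernel $w$, it also fails for $w_\theta(u)=w(u)e^{-\theta\|u\|^2/2}$ for all but finitely many $\theta$ in any bounded subset of $[0,\infty)$.*

The information dimension of $G$ is $\dim G=\lim_{h\to0}\mathsf H(\lfloor X/h\rfloor)/\log(1/h)$, where $\mathsf H$ is Shannon entropy. The distribution $G$ is *self-similar* if it is a finite mixture of its own images under contracting similarities. The images may overlap. For such $G$ the dimension exists and equals the Hausdorff dimension of $G$, by the exact dimensionality proved by Feng and Hu (2009).

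**Corollary 1.** *Let Assumption A hold.*

(a) *If $G$ has a density, then (1.1) holds for every kernel.*

(b) *If $G$ is nondegenerate and (1.1) holds for the kernel $\phi$, then $\dim G=m$.*

(c) *Let $G$ be self-similar and not carried by a hyperplane. If $\dim G=m$, then (1.1) holds for every kernel. Otherwise it fails for the kernels in Theorem 1(b).*

*Proof.* Part (a) follows from Theorem 1(a) and Lemma 2 below. For (b) we use the known formula
$$\mathsf H(\lfloor X/h\rfloor)=\int_h^1(m-J(t))\frac{dt}{t}+O(1);\tag{1.3}$$
compare Wu and Verdú (2011). Indeed, the left side differs by $O(1)$ from the differential entropy of $X/h+Z$, whose derivative in $\log h$ is $J(h)-m$ by de Bruijn's identity. Thus $J(h)\to0$ implies $\dim G=m$.

For (c), let the similarities have weights $p_i$ and ratios $\beta_i$, and put $\beta=\min_i\beta_i$. Write $B(x,h)$ for the closed ball. For small $h$, iteration represents $G$ as a mixture of similar copies of itself with diameters in $[\beta h/2,h/2]$. Each has covariance matrix at least $ch^2I$, and those that meet $B(x,h/2)$ lie in $B(x,h)$. Hence
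$$S_h(x)\ge c\,\frac{G(B(x,h/2))}{G(B(x,h))}\,I ,$$
and $G$ is nondegenerate by (3.2) below.

Conditioning on the mixture component gives $J(h)\le\sum_ip_iJ(h/\beta_i)$. Fisher information decreases when independent noise is added, so $J\le\beta^{-2}J(h_0)$ on $[h_0,h_0/\beta]$ for any $h_0$. The first inequality propagates this bound to all $h<h_0$. If $\dim G=m$, then $\liminf_{h\to0} J(h)=0$ by (1.3), and therefore $J(h)\to0$. If $\dim G<m$, then $J(h)\not\to0$ by (1.3). Now apply Theorem 1. □

**Remark 1.** Let the covariate be an exponentially weighted average of independent fair coin tosses $B_k\in\{0,1\}$,
$$X=(1-\beta)\sum_{k\ge0}\beta^kB_k .$$
Its dimension is one if $\beta\in[1/2,1)$ is rational (Hochman, 2014) or transcendental (Varjú, 2019). It is less than one if $\beta<1/2$, or if $1/\beta\in(1,2)$ is a Pisot number (Garsia, 1963; see Varjú, 2019). With the Gaussian kernel, (1.1) is therefore true for $\beta=0.618$ and false for $\beta=(\sqrt5-1)/2$.

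**Remark 2.** A density is not necessary for (1.1). Let $X$ have independent binary digits with means $p_k\to1/2$ and $\sum_k(p_k-1/2)^2=\infty$. Then $G$ is singular by Kakutani's theorem. Let $J_k$ belong to the fractional part of $2^kX$. Conditioning on $k$ digits gives $J(h)\le J_k(2^kh)\le4J_k(a)$ whenever $2^kh\in[a,2a]$. As $k\to\infty$, $J_k(a)$ tends to its value for the uniform distribution, which is small for small $a$. Hence $J(h)\to0$.

**Remark 3.** Failure of (1.1) costs variance, while the root-$n$ rate is kept. Since $\sum_k(\Delta_{nk}-1)=0$, the linear approximation to $n^{1/2}(\hat{\mathbb F}-F)$ in (1.2) has, given the covariates, the covariance function implied by (1.1) plus $\sigma^2V_nf(t)f(t')$. The loss can be avoided. By Section 2, the residuals have average $n^{-1}\sum_k(1-\Delta_{nk})\varepsilon_k+o_p(n^{-1/2})$. So (1.2) and the asymptotic equicontinuity of the empirical process show that *centered* residuals satisfy (1.1) for every $G$.

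**Remark 4.** Nondegeneracy cannot be omitted from Theorem 1(b): for a point mass, $V_n=0$ and $J=m$. We do not characterize (1.1) among degenerate distributions, and we do not know whether exceptional values of $\theta$ exist. Failure of (1.1) means $\limsup E[V_n]>0$; nothing is claimed about the lower limit.

**Remark 5.** Column sums of smoothers also govern the variance of matching and imputation estimators; see Abadie and Imbens (2006). Lin and Han (2022) give an $L_2$ condition on them that is sufficient for efficiency, and verify it for kernel matching when the covariate has a density. For singular covariates, Kankanala and Zinde-Walsh (2022) study kernel specification tests, and Schafgans and Zinde-Walsh (2026) study pointwise limits of kernel regression. We know of no earlier necessary condition on $G$ for (1.1).

Our proof uses tangent measures (Preiss, 1987) and their distributions (Mörters and Preiss, 1998; Hochman, 2010). The main observation is that constant column sums force a differential equation on the tangent measures. We then magnify this equation at typical points, a device used by De Philippis and Rindler (2016).

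## 2. Proof of Lemma 1

We define the smoother for a general measure. Let $\pi$ be the probability density proportional to $(1+\|y\|)^{-m-1}$, and let $\nu$ satisfy $\int\pi\,d\nu<\infty$. With multi-indices $i$, put $\psi(u)=(u^i)_{|i|\le d}$ and
$$Q(x)=\int\psi(y-x)\psi(y-x)^\top w(y-x)\,\nu(dy),\qquad K(x,y)=\psi(0)^\top Q(x)^+\psi(y-x),$$
where $Q^+$ is the Moore–Penrose inverse. Let $W$ be the integral operator with respect to $\nu$ given by $W(x,y)=K(x,y)w(y-x)$, and let $W^*$ be its transpose. Set $\Delta_\nu=W^*1$. These operators do not change when $\nu$ or $w$ is multiplied by a positive constant.

If $x\in\operatorname{supp}\nu$, a polynomial $p$ with $\int p^2w(\cdot-x)\,d\nu=0$ vanishes at $x$. So $\psi(0)$ is in the range of $Q(x)$, and
$$Wp(x)=p(x)\quad(p\in\mathcal P),\qquad \int K(x,y)^2w(y-x)\,\nu(dy)=K(x,x).\tag{2.1}$$
We write $W_t$ for the operator formed with $w(\cdot/t)$. For $\nu=\sum_j\delta_{X_j}$ and $t=c_n$, it is the matrix $(W_{jk})$.

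Put $N=c_n^{-m}$ and $b_j=\sum_kW_{jk}r(X_k)-r(X_j)$. We have $W_{jj}\ge0$, and (2.1) gives $\sum_kW_{jk}^2\le CW_{jj}$. Summing the bounds of Proposition 1 in Section 4 over the $O(N)$ cells that meet the cube, we get, for all values of the covariates,
$$\sum_jW_{jj}+\sum_{j,k}W_{jk}^2\le CN,\qquad V_n\le C,\qquad\sum_jb_j^2\le Cnc_n^{2s}\to0.\tag{2.2}$$
By Assumption A, $N=O(n^{1/2-\epsilon})$ for some $\epsilon>0$, and
$$n(N/n)^{(1+\xi)/2}=o(n^{1/2}).\tag{2.3}$$
Until the last paragraph of this section we condition on the covariates. All bounds are uniform in them.

*The diagonal.* Put $a_j=\min(W_{jj},1/2)$ and
$$\eta_j=(1-a_j)\varepsilon_j,\qquad \delta_j=b_j+\sum_{k\ne j}W_{jk}\varepsilon_k .$$
The $j$th residual equals $\eta_j-\delta_j$ except for $O(N)$ indices. The distribution functions $F_j$ of the $\eta_j$ are uniformly Lipschitz, since $f$ is bounded.

We have $f\ge f(t)/2$ on an interval of length $cf(t)^{1/\xi}$ that starts at $t$ and points away from zero. Chebyshev's inequality gives $f(t)^{1+1/\xi}\le Ct^{-2}$, hence $f(t)\le C|t|^{-\xi}$. Use this for $|t|\le a_j^{-1/2}$, and Chebyshev's inequality for larger $|t|$, to obtain
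$$P\big(\mathbf 1[\eta_j\le t]\ne\mathbf 1[\varepsilon_j\le t]\big)=|F_j(t)-F(t)|\le Ca_j^{(1+\xi)/2}.\tag{2.4}$$
By Jensen's inequality, (2.2) and (2.3), these bounds sum to $o(n^{1/2})$. Also $\sum_j|b_j|=o(n^{1/2})$. With $U_j(t)=\mathbf 1[\eta_j\le t]-F_j(t)$, Proposition 3 therefore yields
$$\sup_t\Big|\sum_j\big(U_j(t+b_j)-\mathbf 1[\varepsilon_j\le t]+F(t)\big)\Big|=o_p(n^{1/2}).\tag{2.5}$$

*Successive splitting.* Choose $L$ with $2^L$ of exact order $n^{1/2}/\log^2n$. Give each index $L$ independent fair binary labels. Let $\Gamma_l(j)$ be the class of indices whose first $l$ labels agree with those of $j$, and set
$$\delta_j^l=b_j+\sum_{k\notin\Gamma_l(j)}W_{jk}\varepsilon_k,\qquad\zeta_j^l=\delta_j^l-\delta_j^{l-1}.$$
Then $\delta_j^0=b_j$ and $E(\zeta_j^l)^2=\sigma^22^{-l}\sum_{k\ne j}W_{jk}^2$. Hence $\sum_jE|\zeta_j^l|\le C(nN2^{-l})^{1/2}$.

Fix a class at level $l$, and condition on the labels and on the errors outside it. For $j$ in the class, $\delta_j^l$ and $\delta_j^{l-1}$ are now constants, so Proposition 3 applies. Summing over the at most $2^l$ classes with the Cauchy–Schwarz inequality gives
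$$E\sup_t\Big|\sum_j\big(U_j(t+\delta_j^l)-U_j(t+\delta_j^{l-1})\big)\Big|\le C(nN2^l)^{1/4}(\log n)^{1/2}+C2^l\log n.\tag{2.6}$$
The sum of the right sides over $l\le L$ is $O((n^{3/2}N)^{1/4}+n^{1/2}/\log n)=o(n^{1/2})$.

*The last level.* Write $\delta_j-\delta_j^{L-1}=\zeta_j^L+(\delta_j-\delta_j^L)$. Flipping the last label of $j$ interchanges the two summands. Thus, given the errors and the first $L-1$ labels of all indices, $|\delta_j-\delta_j^{L-1}|\le2|\zeta_j^L|$ with probability at least $1/2$. It follows that
$$E\sup_t\sum_j\big|\mathbf 1[\eta_j\le t+\delta_j]-\mathbf 1[\eta_j\le t+\delta_j^{L-1}]\big|\le2E\sup_t\sum_j\mathbf 1\big[-2|\zeta_j^L|<\eta_j-t-\delta_j^{L-1}\le2|\zeta_j^L|\big].$$
Condition class by class as before. The right side is at most a constant times the sum of the bound (2.6) for $l=L$ and
$$\sum_jE|\zeta_j^L|=O(N^{1/2}n^{1/4}\log n)=o(n^{1/2}).$$
Likewise $\sum_jE|\delta_j-\delta_j^{L-1}|=o(n^{1/2})$. Together with (2.4)–(2.6), this shows that, uniformly in $t$,
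$$n(\hat{\mathbb F}(t)-\mathbb F(t))=\sum_j\big(F(t+\delta_j)-F(t)\big)+o_p(n^{1/2}).$$
The sum differs from $f(t)\sum_j\delta_j$ by at most $C\sum_j|\delta_j|^{1+\xi}$. This is $o_p(n^{1/2})$ by (2.3), because $\sum_jE\delta_j^2\le CN$. Finally, $\sum_j\delta_j=\sum_k\Delta_{nk}\varepsilon_k+o_p(n^{1/2})$ by (2.2). This proves (1.2).

Consequently, (1.1) holds if and only if $T_n=n^{-1/2}\sum_k(\Delta_{nk}-1)\varepsilon_k$ is $o_p(1)$. Given the covariates, $T_n$ has second moment $\sigma^2V_n\le C$. Its first absolute moment is at least $cV_n^{1/2}$, by symmetrization and the inequalities of Khintchine and Jensen. So $T_n=o_p(1)$ is equivalent to $E|T_n|\to0$, and this to $E[V_n]\to0$. □

## 3. Proof of Theorem 1

*Local limits.* Let $\mathcal M$ consist of the measures $\nu$ with $\int\pi\,d\nu=1$, topologized by weak convergence of $\pi\nu$. It is a Polish space and contains Lebesgue measure $\lambda$. Let $\nu^{x,t}\in\mathcal M$ be the measure proportional to $A\mapsto\nu(x+tA)$. It depends continuously on $(\nu,x,t)$, and $(\nu^{x,t})^{y,u}=\nu^{x+ty,tu}$. Let $\Pi_h$ be the law of the random measure $G^{X,h}$.

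For every cube $D$ of side $h$,
$$\int_D\frac{G(dx)}{G(B(x,h/2))}\le C,\tag{3.1}$$
as one sees by dividing $D$ into cubes of diameter at most $h/2$. This is the covering argument of Devroye and Wagner (1980). Put $\mu_h(x)=\int\pi((y-x)/h)\,G(dy)$, so that $\mu_h(x)\ge cG(B(x,h))$. For $h\le1$, (3.1) and Fubini's theorem give
$$E\frac1{\mu_h(X)}\le Ch^{-m},\qquad E\frac{\mu_h(X)}{G(B(X,h/2))}\le C.\tag{3.2}$$
For $\Pi=\Pi_h$ and Borel functions $\Phi\ge0$ they also give
$$\iint\Phi(\nu^{y,1})\pi(y)\,\nu(dy)\,\Pi(d\nu)\le C\int\Phi\,d\Pi,\tag{3.3}$$
since the left side equals $\iint\Phi(G^{z,h})\pi((z-x)/h)\mu_h(x)^{-1}G(dx)G(dz)$. The same calculation shows that $E\int_{\|y\|>R}\pi\,dG^{X,h}\le C/R$. Hence the laws $\Pi_h$ are tight.

Let $\mathcal L$ be the set of their limit points as $h\to0$, and $\mathcal K$ its closed convex hull. Both sets are compact and are preserved by the maps $\nu\mapsto\nu^{0,t}$, $t>0$. Inequality (3.3) extends to all $\Pi\in\mathcal K$, first for bounded continuous $\Phi$ and then for Borel $\Phi$. In particular, if a Borel property holds for $\Pi$-almost every $\nu$, then almost surely it holds for $\nu^{y,1}$ at $\nu$-almost every $y$.

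**Lemma 2.** *We have $J(h)\to0$ if and only if $\mathcal L=\{\delta_\lambda\}$. This is the case if $G$ has a density.*

*Proof.* Bayes' formula gives $E(Z\mid X+hZ)=-\nabla\log(\phi*G^{X,h})(Z)$. This is a continuous function of $(G^{X,h},Z)$, and its fourth moment is at most $E\|Z\|^4$. Along a sequence with $\Pi_h\to\Pi$ we therefore have
$$J(h)\to\iint\|\nabla\log(\phi*\nu)(z)\|^2\phi(z)\,dz\,\Pi(d\nu).$$
The limit vanishes exactly when $\phi*\nu$ is almost surely a constant function. Taking Fourier transforms shows that this means $\nu=\lambda$.

If $G$ has density $g$, then $\iint|g(x+hy)-g(x)|\pi(y)\,dy\,dx\to0$ by the continuity of shifts in $L_1$. Since $g(X)>0$ almost surely, $G^{X,h}\to\lambda$ in probability. □

Call $\nu$ *thick* if, for every open set $O$ that meets its support, no nonzero real analytic function on $\mathbb R^m$ vanishes on $O\cap\operatorname{supp}\nu$. Lebesgue measure is thick.

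**Lemma 3.** *If $G$ is nondegenerate and $\Pi\in\mathcal K$, then $\Pi$-almost every $\nu$ is thick.*

*Proof.* Let $\ell(\nu)$ be the smallest eigenvalue of $\int_{\|y\|\le1}yy^\top\nu(dy)$. It is upper semicontinuous. By nondegeneracy and (3.2), $\ell(G^{X,h})$ is bounded away from zero in probability. So for each $\epsilon>0$ there is $\delta>0$ with $\Pi(\ell\ge\delta)\ge1-\epsilon$ for all $\Pi\in\mathcal K$. Apply this to the laws of $\nu^{0,1/j}$. It shows that the event $\ell(\nu^{0,1/j})\to0$ has probability zero. By (3.3), the points $y$ with $\ell(\nu^{y,1/j})\to0$ almost surely form a $\nu$-null set.

Suppose that a nonzero analytic function vanishes on $O\cap\operatorname{supp}\nu\ne\emptyset$. Not all its derivatives do so. Hence the function itself or one of its derivatives, say $q$, vanishes on this set while $\nabla q\ne0$ at some point of it. For all nearby $y$ in the support, Taylor's formula gives $|u^\top\nabla q(y)|\le Ct$ on $B(0,1)\cap\operatorname{supp}\nu^{y,t}$ for small $t$. Thus $\ell(\nu^{y,t})\to0$ on a set of positive $\nu$-measure. □

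*The limit of $E[V_n]$.* Define
$$v_w(\nu)=\int(\Delta_\nu(y)-1)^2\frac{\pi(y)}{(\pi*\nu)(y)}\,\nu(dy).$$
By Proposition 2, this function is bounded, and it is continuous at thick measures. Let $G_n$ be the empirical distribution of the covariates. Interchanging sums gives $V_n=n^{-1}\sum_jv_w(G_n^{X_j,c_n})$. Thus $E[V_n]=E[v_w(G_n^{X_1,c_n})]$.

Let $\chi$ be bounded and continuous, and put $M_n=n\mu_{c_n}(X_1)$. Given $X_1$, the variable $M_n^{-1}\sum_k(\chi\pi)((X_k-X_1)/c_n)$ has mean $\int\chi\pi\,dG^{X_1,c_n}+O(1/M_n)$ and variance $O(1/M_n)$. By (3.2), $M_n\to\infty$ in probability. Dividing by the same variable for $\chi=1$, we see that $G_n^{X_1,c_n}$ and $G^{X_1,c_n}$ have the same limit laws. Hence, along any subsequence,
$$E[V_n]\to\int v_w\,d\Pi\quad\text{if }\Pi_{c_n}\to\Pi\text{ and $\Pi$-almost every $\nu$ is thick.}\tag{3.4}$$
Since $c_{n+1}/c_n\to1$, every $\Pi\in\mathcal L$ is a subsequential limit of $\Pi_{c_n}$.

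*Proof of part* (a). For $\nu=\lambda$, the function $W(x,y)$ depends only on $y-x$. So $W1=1$ implies $\Delta_\lambda=1$ and $v_w(\lambda)=0$. Lemma 2, (3.4) and Lemma 1 give (1.1). Also, $G^{X,h}\to\lambda$ in probability implies $S_h(X)\to I/(m+2)$ in probability. □

*The differential equation.* In the next three lemmas the kernel is $\phi$. Call $\nu\in\mathcal M$ *balanced* if $\Delta_\nu=1$ holds $\nu$-almost everywhere. For thick $\nu$, the matrix $Q(x)$ is invertible and analytic on all of $\mathbb R^m$. We may then write $K(x,y)=\sum_{|i|\le d}a_i(x)y^i$ with analytic coefficients.

**Lemma 4.** *If $\nu$ is thick and balanced, then, in the sense of distributions on $\mathbb R^m$,*
$$\sum_{|i|\le d}(-D)^i(\phi\,a_i\,\nu)=\phi.\tag{3.5}$$

*Proof.* Fix an open ball $B$ with $\nu(B)>0$. Thickness and (2.1) give, for $x$ in the support,
$$\sum_ia_i(x)^2\le C\int_BK(x,y)^2\,\nu(dy)\le Ce^{C\|x\|}K(x,x)/\phi(x).$$
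By (4.1) and the Cauchy–Schwarz inequality, each cell $A$ satisfies
$$\int_A\phi|a_i|\,d\nu\le C\nu(A)^{1/2}\sup_{x\in A}e^{C\|x\|}\phi(x)^{1/2}.$$
As $\nu$ has polynomial growth, the signed measures $\phi a_i\nu$ have all exponential moments. Therefore
$$\Delta_\nu(y)=e^{-\|y\|^2/2}\sum_iy^i\int e^{x^\top y}\phi(x)a_i(x)\,\nu(dx)$$
is analytic. It equals one on the support, hence everywhere by thickness. Since $e^{\|y\|^2/2}=\int e^{x^\top y}\phi(x)\,dx$, the two sides of (3.5) have the same Laplace transform. Continuation to imaginary $y$ shows that they have the same Fourier transform. □

Call $\nu$ *recurrent at $y$* if $\nu^{y,t}\to\nu^{y,1}$ along some sequence $t\to0$.

**Lemma 5.** *If $\nu$ is thick, balanced, and recurrent at $\nu$-almost every point, then $\nu=\lambda$.*

*Proof.* By Lemma 4, $\nu$ solves an equation $\sum_{|i|\le k}b_iD^i\nu=\phi$ whose coefficients are analytic on $\mathbb R^m$. Choose such an equation with minimal $k$. Suppose that $k\ge1$, and put $q_y(z)=\sum_{|i|=k}b_i(y)z^i$.

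By the differentiation theorem for Radon measures, $\liminf_{t\to0}t^{-m}\nu(B(y,t))>0$ at $\nu$-almost every $y$. Take such a point at which $\nu$ is recurrent. Then $M_t=\int\pi((x-y)/t)\,\nu(dx)\ge ct^m$ for small $t$. For $\chi\in C_c^\infty$, test the equation against $t^kM_t^{-1}\chi((\cdot-y)/t)$. This gives
$$\int q_y(-D)\chi\;d\nu^{y,t}=O(t)+O(t^{k+m}/M_t)\to0.$$
By recurrence, the constant coefficient operator $q_y(D)$ annihilates $\nu^{y,1}$, and hence $\nu$.

Let $\mathcal I$ be the vector space of homogeneous polynomials $q$ of degree $k$ with $q(D)\nu=0$. The analytic map $y\mapsto q_y$ takes values in $\mathcal I$ at $\nu$-almost every point, and so everywhere by thickness. Expanding $q_y$ in a basis of $\mathcal I$ shows that $\sum_{|i|=k}b_iD^i\nu=0$. These terms can be deleted from the equation, contrary to minimality.

Thus $k=0$ and $b_0\nu=\phi$. On the open set $\{b_0\ne0\}$, which has positive $\nu$-measure, $\nu$ has a continuous positive density. At a recurrent point $y$ of this set, $t^{-m}\nu(y+t\,\cdot)$ converges vaguely to a positive multiple of $\lambda$. So $\nu^{y,1}=\lambda$, and $\nu=\lambda$. □

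Lemma 5 will give convergence to $\lambda$ on average over scales. The next lemma excludes exceptional scales.

**Lemma 6.** *Let $\nu$ be thick, and let $\nu^{0,t}$ be balanced for all $t\in2^{\mathbb Z}$. Suppose there are $t_j\to0$ and $T_j\to\infty$ in $2^{\mathbb Z}$ such that $\nu^{x,t_j}\to\lambda$ for $\nu$-almost every $x$, and $\nu^{0,T_j}\to\lambda$. Then $\nu=\lambda$.*

*Proof.* We show that a power of the Laplacian $\nabla^2$ annihilates $\nu$. The Fourier transform of $\nu$ is then supported at zero, so $\nu$ has a nonnegative polynomial density. Integrability against $\pi$ forces this polynomial to be constant.

Let $\chi\in C_c^\infty$, and let $O$ be a bounded open neighborhood of its support. For $t\in2^{\mathbb Z}$, balance and Fubini's theorem give $\int(W_t\chi-\chi)\,d\nu=0$. By (4.2), the integral of $|W_t\chi|$ over a scaled cell $tA$ is at most $C\nu(tA)^{1/2}\exp(-\operatorname{dist}(tA,\operatorname{supp}\chi)/(4t))$. Summing over the scaled cells not contained in $O$, we get
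$$\int_O(W_t\chi-\chi)\,d\nu=O(t^{d+3}),\qquad t\to0.\tag{3.6}$$
Let $p_{x,t}$ be the polynomial $K(0,\cdot)$ of the measure $\nu^{x,t}$. Then
$$W_t\chi(x)=\int\chi(x+tu)\,p_{x,t}(u)\phi(u)\,\nu^{x,t}(du).$$
Let $H_i$ be the Hermite polynomials, defined by $\sum_iH_i(u)z^i/i!=\exp(u^\top z-\|z\|^2/2)$. For Lebesgue measure, $K(0,\cdot)$ is $p=\sum_{|i|\le d}H_i(0)H_i/i!$. We have $H_i(0)=0$ for odd $|i|$, and
$$\sum_{|i|=2k}H_i(0)\frac{z^i}{i!}=\omega_k\|z\|^{2k},\qquad\omega_k=\frac{(-1/2)^k}{k!}.$$
If $|i|$ is $d+1$ or $d+2$, then $u^i-H_i(u)$ belongs to $\mathcal P$, and (2.1) gives
$$\int u^ip_{x,t}\phi\,d\nu^{x,t}=\int H_ip_{x,t}\phi\,d\nu^{x,t}-H_i(0).\tag{3.7}$$

Suppose first that $d=2k-1$ is odd. Along $t=t_j$ and for almost every $x$, the last integral in (3.7) tends to $\int H_ip\phi\,d\lambda=0$. Taylor's formula yields
$$t^{-d-1}(W_t\chi-\chi)(x)\to-\omega_k\nabla^{2k}\chi(x).$$
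The left side is bounded in $L_2(\nu|_O)$. To see this, sum (4.3) with $\alpha=d+1$ over the scaled cells that meet $O$; the weights add up to at most $C\exp(-\operatorname{dist}(y,O)/(8t))$. We may therefore integrate the limit, and (3.6) gives $\int\nabla^{2k}\chi\,d\nu=0$, as required.

Now let $d=2k$ be even. Apply Lemma 4 to $\nu^{0,T_j}$. The principal symbol of its equation is $\phi(x)\sum_{|i|=d}a_i(x)z^i$. As $j\to\infty$, the coefficients converge uniformly on the unit ball to those for $\lambda$, whose symbol is $\phi(x)\omega_k\|z\|^d$. So the equation is elliptic on this ball for large $j$. By elliptic regularity, $\nu$ has a smooth density on $\{\|x\|<T_j\}$. Hence it has a smooth density $g$ on $\mathbb R^m$.

Choose $\chi$ and $O$ so that $g>0$ on the closure of $O$. Renormalize $\nu^{x,t}$ to have density $g(x+tu)/g(x)$, which leaves the product $p_{x,t}\nu^{x,t}$ unchanged. For each polynomial $q$, uniformly in $x\in O$,
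$$\int q\phi\,d\nu^{x,t}=\int q(u)\big(1+t\,u^\top\nabla\log g(x)\big)\phi(u)\,du+O(t^2).$$
Here the region $\|tu\|>1$ is negligible by the polynomial growth of $\nu$. In particular, $p_{x,t}=p+O(t)$. Since $H_i$ is orthogonal to $\mathcal P$, the last integral in (3.7) equals
$$t\int H_i(u)\,p(u)\,u^\top\nabla\log g(x)\,\phi(u)\,du+O(t^2).$$
For $|i|=d+1$, this integral is $i!$ times the coefficient of $u^i$ in $\omega_k\|u\|^{2k}u^\top\nabla\log g(x)$. Taylor's formula now gives, uniformly on $O$,
$$W_t\chi-\chi=t^{d+2}\big(\omega_k(\nabla\log g)^\top\nabla(\nabla^{2k}\chi)-\omega_{k+1}\nabla^{2k+2}\chi\big)+O(t^{d+3}).$$
Insert this in (3.6) and integrate by parts. The result is $(\omega_k+\omega_{k+1})\int g\,\nabla^{2k+2}\chi\,d\lambda=0$, and $\omega_k+\omega_{k+1}\ne0$. Thus $\nabla^{2k+2}g=0$ on $\{g>0\}$. The same holds on the closure of this set by continuity, and outside the closure because $g$ vanishes there. □

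*Proof of part* (b). Let $G$ be nondegenerate. We first show that
$$\int v_\phi\,d\Pi=0\quad\text{for all }\Pi\in\mathcal L\tag{3.8}$$
implies $J(h)\to0$. By Lemma 3 and Proposition 2, (3.8) extends to $\mathcal K$. So every law in $\mathcal K$ is carried by thick balanced measures.

Suppose $\Pi\in\mathcal K$ is invariant under $\nu\mapsto\nu^{0,1/2}$. By Poincaré's recurrence theorem, almost every $\nu$ is recurrent at zero. By (3.3), almost every $\nu$ is recurrent at $\nu$-almost every point. Lemma 5 gives $\Pi=\delta_\lambda$.

Now take any $\Pi\in\mathcal L$. The averages over $1\le j\le M$ of the laws of $\nu^{0,2^{-j}}$ lie in $\mathcal K$, and their limit points as $M\to\infty$ are invariant. So they converge to $\delta_\lambda$. The same holds with $2^j$ in place of $2^{-j}$. For a bounded metric $\varrho$ on $\mathcal M$, we can thus choose $t_j\to0$ and $T_j\to\infty$ in $2^{\mathbb Z}$ with
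$$\sum_j\int\big(\varrho(\nu^{0,t_j},\lambda)+\varrho(\nu^{0,T_j},\lambda)\big)\,\Pi(d\nu)<\infty.$$
By (3.3), almost every $\nu$ satisfies the assumptions of Lemma 6. Hence $\mathcal L=\{\delta_\lambda\}$, and $J(h)\to0$ by Lemma 2.

If (1.1) holds for $\phi$, then Lemmas 1 and 3 and (3.4) give (3.8). This proves the first assertion of (b).

Finally, let $w$ have compact support, and suppose that (1.1) holds for $w_\theta$ along a bounded sequence of distinct $\theta$. Let $\Pi\in\mathcal L$. By the same results, almost every $\nu$ is thick and has $\Delta_\nu=1$ almost everywhere for each of these kernels. For fixed $y$, $\Delta_\nu(y)$ is an integral over a compact subset of $\operatorname{supp}\nu$. On this set $Q(x)$ is continuous in $x$, entire in $\theta$, and invertible for real $\theta$. So $\Delta_\nu(y)$ is real analytic in $\theta\in\mathbb R$, and $v_{w_\theta}(\nu)=0$ for all $\theta$.

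Apply this with $\theta=R^2$ to the law of $\nu^{0,R}$, which also lies in $\mathcal L$. After rescaling, it says that $v_{\tilde w_R}(\nu)=0$ almost surely for the kernels
$$\tilde w_R(u)=w(u/R)e^{-\|u\|^2/2},\qquad R=1,2,\dots.$$
These converge to a positive multiple of $\phi$. Proposition 2 gives (3.8), and hence $J(h)\to0$. □

## 4. Auxiliary results

Partition $\mathbb R^m$ into congruent cubes, called *cells*, so small that $w(y-x)\ge w(0)/2$ for $x,y$ in the same cell. For a cell $A$, put $\rho_A(y)=\exp(-\operatorname{dist}(y,A)/2)$.

**Proposition 1.** *With constants that do not depend on $\nu$ or $A$,*
$$\int_AK(x,x)\,\nu(dx)\le C,\tag{4.1}$$
$$\int_A\big((W\chi)^2+(W^*\chi)^2\big)\,d\nu\le C\int\chi^2\rho_A\,d\nu.\tag{4.2}$$
*The second bound also holds with $|W(x,y)|$ in place of $W(x,y)$. Suppose that for each $a\in\operatorname{supp}\nu$ there is $p_a\in\mathcal P$ with $|\chi(y)-p_a(y)|\le M\|y-a\|^\alpha$ on $\operatorname{supp}\nu$. Then*
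$$\int_{tA}(W_t\chi-\chi)^2\,d\nu\le CM^2t^{2\alpha}\int\rho_A(y/t)^{1/2}\,\nu(dy).\tag{4.3}$$

*Proof.* Let $p_1,\dots,p_l$ be an orthonormal basis of the image of $\mathcal P$ in $L_2(\nu|_A)$. For $\nu$-almost every $x\in A$ and all $p\in\mathcal P$,
$$p(x)^2\le\sum_ip_i(x)^2\int_Ap^2\,d\nu\le\frac2{w(0)}\sum_ip_i(x)^2\int p(y)^2w(y-x)\,\nu(dy).$$
Taking $p=K(x,\cdot)$ and using (2.1), we get $K(x,x)\le C\sum_ip_i(x)^2$. Integration gives (4.1).

For two cells, (2.1), (4.1) and the decay of $w$ yield
$$\int_A\int_{A'}W(x,y)^2\,\nu(dy)\,\nu(dx)\le Ce^{-\operatorname{dist}(A,A')}.$$
So the blocks of $W$ and $W^*$ between $A$ and $A'$ have operator norm at most $Ce^{-\operatorname{dist}(A,A')/2}$. Summation over $A'$ and the Cauchy–Schwarz inequality give (4.2).

For (4.3), choose $a\in tA\cap\operatorname{supp}\nu$. On the support, $W_t\chi-\chi=W_t(\chi-p_a)-(\chi-p_a)$. Apply (4.2) at scale $t$, and note that $\|(y-a)/t\|^{2\alpha}\rho_A(y/t)\le C\rho_A(y/t)^{1/2}$. □

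**Proposition 2.** *The function $v_w$ is bounded on $\mathcal M$. Let $\nu_j\to\nu$ with $\nu$ thick, and let the kernels $w_j$ converge locally uniformly to the kernel $w$, with a common bound $Ce^{-\|u\|}$. Then $v_{w_j}(\nu_j)\to v_w(\nu)$.*

*Proof.* For $y\in A$ we have $\rho_A(x)\le C\pi(y-x)$. Hence (4.2) gives
$$\int_A(\Delta_\nu-1)^2\,d\nu\le C\inf_A(\pi*\nu).$$
So the cell $A$ contributes at most $C\sup_A\pi$ to $v_w(\nu)$. These bounds are summable, which proves boundedness. They also hold uniformly for $(\nu_j,w_j)$ with $j$ large. It therefore suffices to prove convergence after multiplying the integrand by a continuous function with compact support.

By thickness, $Q$ is invertible on an open set containing $\operatorname{supp}\nu$. Given $\epsilon>0$, choose a continuous function $\kappa$ with values in $[0,1]$ and compact support in this set, such that $\int(1-\kappa)\pi\,d\nu<\epsilon$. Let $Q_j$ and $W_j^*$ belong to $(\nu_j,w_j)$. Then $Q_j\to Q$ locally uniformly. Consequently the continuous functions $W_j^*\kappa$ converge locally uniformly to $W^*\kappa$. Also $\pi*\nu_j\to\pi*\nu>0$ locally uniformly. The truncated integrals thus converge if $W_j^*1$ and $W^*1$ are replaced by $W_j^*\kappa$ and $W^*\kappa$.

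By (4.2), $\int_A(W_j^*(1-\kappa))^2\,d\nu_j\le C_A\epsilon$ for large $j$, and the same bound holds for $(\nu,w)$. Let $\epsilon\to0$. □

The last bound is a standard consequence of Bernstein's inequality.

**Proposition 3.** *Let $n\ge2$, and let $(\alpha_j,\beta_j)$ be at most $n$ independent pairs with continuous marginal distributions. Put $R_j(t)=\mathbf 1[\alpha_j\le t]-\mathbf 1[\beta_j\le t]$ and $\tau=\sup_t\sum_jE|R_j(t)|$. Then*
$$E\sup_t\Big|\sum_j\big(R_j(t)-ER_j(t)\big)\Big|\le C\big((\tau\log n)^{1/2}+\log n\big).$$

*Proof.* Divide the line into at most $2n$ intervals, on each of which $\sum_j(P(\alpha_j\le t)+P(\beta_j\le t))$ increases by at most one. Bernstein's inequality and a union bound give the stated estimate for the maximum over the endpoints. They also show that the largest number of the $\alpha_j$, or of the $\beta_j$, in a single interval has expectation at most $C\log n$. This bounds the oscillation between endpoints. □
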